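# Unlearning Dependent Features: What Shuffling Can and Cannot Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling-based unlearning permutes a block of features across the training set and then fine-tunes the trained model. Its guarantee presumes that fine-tuning gets near a global minimum. This paper asks which part of the block can instead stay locked behind a loss barrier. The answer is a linear image of the block, which we call its *core*. It is obtained by repeatedly discarding the directions contracted by a linear diffusion that preserves the block's law. For every loss and every network with a dense first layer, everything outside the core can be forgotten with an arbitrarily small rise in the population objective. Conversely, the whole core can be trapped, even in a ReLU network with all weights trainable. This classifies all barrier-free joint laws with finite moments of every order, and all those with finite variance on at most three features. We also determine, in every dimension, exactly when approximate second-order stationarity certifies forgetting.

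## 1 Introduction

Feature unlearning removes the influence of chosen input variables from a trained model. Yang, Li and Wang [1] propose to shuffle those variables and continue training. They compare the outcome with retraining, assuming that fine-tuning nearly minimizes the shuffled risk. Fine-tuning, however, is a local search, and it starts from a model that uses the features. Every route to a model that ignores them might first go uphill.

Shuffling a block with one permutation cuts its ties to the other variables but keeps its joint law. This raises a question: *given that law, which combinations of the features can fine-tuning be unable to forget?*

We answer it by constructing the core of the block. Everything outside the core can be forgotten without crossing a barrier (Theorem 4.2). Under either moment condition in the abstract, the core is unique, and some problem traps all of it (Theorem 4.5 and Corollary 4.6). The core cannot be read from the individual columns. Two Gaussian columns can be fully trapped. Two bounded columns can be barrier-free when shuffled together, although shuffling them separately creates a barrier.

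## 2 Related Work

Methods for feature unlearning include closed-form parameter updates [2] and shuffling [1]. The closest landscape results concern irrelevant inputs. Mousavi-Hosseini et al. [3] show that strong weight decay removes irrelevant Gaussian directions from two-layer networks. Ruan, Liu and Jordan [5] show that stationary points of a compositional kernel model discard Gaussian noise coordinates. Tsikouras et al. [4, Lemma 3.1] treat general smooth models with a trainable bias and weight decay $\lambda$. For Gaussian inputs, they prove that gradient norm at most $\epsilon_1$ and Hessian at least $-\epsilon_2I$ force the irrelevant weights below $\epsilon_1/(2\lambda-\epsilon_2)$. We build on their idea of trading curvature in the bias against the gradient in the weights. These results (i) require Gaussian inputs and (ii) give no converse. Theorem 4.9 extends the last bound to every finite-variance law for which such a bound can hold.

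Several ingredients are classical. Our barriers are a variant of spurious valleys [6]. In one dimension, the diffusions below are Pearson diffusions [7]; our subject is dependent blocks. Lemma 4.1 is an instance of Echeverría's criterion [8]. The split into contraction and isometry in Lemma 4.3 is modelled on results for random matrix products [9, 10]. Deriving a diffusion from a maximum principle is familiar from scale-space theory [11]. We prove the versions we use.

## 3 Defining Unlearning Barriers

Let $Z\in\mathbb R^k$ be the block to forget, $X$ the remaining features and $Y$ the label. Throughout, $\mathbb EZ=0$ and $\mathbb EZZ^\top=I$. Any finite-variance block takes this form after an affine change of coordinates on its affine hull. For an affine map $\gamma(z)=b+Uz$, put $\|\gamma\|^2=|b|^2+\|U\|_F^2=\mathbb E|\gamma Z|^2$. Juxtaposition denotes composition.

**Definition 3.1** (*Shuffled Objective*). A *model* has parameters $\theta=(\omega,b,U)$ and a nonnegative loss $\ell(\omega,b+Uz;x,y)$, where $b\in\mathbb R^d$. We assume that $R(\omega,u)=\mathbb E\,\ell(\omega,u;X,Y)$ is continuous in $u$ and at most $C_\omega(1+|u|^2)$. For $\lambda\ge0$, set
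$$F(\theta)=\mathbb E\,R(\omega,b+UZ),\qquad J(\theta)=F(\theta)+\lambda\|U\|_F^2 .$$

Thus $F$ is the risk when $Z$ is made independent of $(X,Y)$, which is the population version of shuffling. In a network with a dense first layer, $U$ holds the weights on $Z$, $b$ is the bias, and $\omega$ is everything else.

**Definition 3.2** (*Barrier*). The barrier from $\theta$ to a set $\mathcal T$ is the infimum of $\sup_tJ(\theta_t)-J(\theta)$ over continuous paths from $\theta$ to $\mathcal T$.

A positive barrier to $\{U=0\}$ prevents every continuous descent method, including gradient flow, from reaching it.

## 4 Peeling-based Analysis of Shuffling

**Approach Overview:** We look for continuous random affine motions that preserve the law of $Z$. Applied to the first layer, such a motion makes $F$ a martingale, so any direction it contracts can be forgotten at no cost. We discard those directions and repeat. When nothing more can be contracted, convex duality produces a trap.

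**Generators and Flows** A *generator* of $Z$ is a finite list of affine maps $v_i(z)=c_i+B_iz$, $i\ge0$, such that
$$\mathbb E\,\mathcal L\varphi(Z)=0\quad\text{for all }\varphi\in C_c^\infty,\qquad \mathcal L\varphi=\langle v_0,\nabla\varphi\rangle+\tfrac12\sum\langle v_i,\nabla^2\varphi\,v_i\rangle. \tag{1}$$
Unmarked sums run over $i\ge1$. By cutoff, mollification and dominated convergence, (1) extends to $C^2$ functions with bounded Hessian. Linear and quadratic test functions give
$$c_0=0,\qquad B_0+B_0^\top+\sum(B_iB_i^\top+c_ic_i^\top)=0. \tag{2}$$

The generator's *flow* is $g_t(z)=m_t+M_tz$, where $g_0=\mathrm{id}$ and
$$dM_t=M_t\Big(B_0\,dt+\sum B_i\,d\beta_i\Big),\qquad dm_t=\sum M_tc_i\,d\beta_i .$$
The $\beta_i$ are independent Brownian motions, independent of $Z$. As for any linear stochastic equation, $g_t$ is invertible and $g_{t+s}=g_tg_s'$, with $g'$ a copy of the flow independent of the past. The *stable subspace* is
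$$N=\{c:\ \mathbb E|M_tc|^2\to0\text{ as }t\to\infty\}.$$

**Peeling**

i. If the current block has a generator with $N\ne\{0\}$, replace the block by its orthogonal projection onto $N^\perp$.

ii. Repeat until no such generator exists.

After at most $k$ rounds we obtain a *core* $W=\pi Z$. We identify the range of the projection $\pi$ with $\mathbb R^r$, where $0\le r\le k$.

### 4.1 Theoretical Analysis

**Everything Outside the Core Can Be Forgotten**

**Lemma 4.1.** *For every generator and every $t$, $g_tZ$ has the law of $Z$.*

*Proof.* Let $\varphi\in C_c^\infty$. By Itô's formula, $\varphi(g_tZ)$ has drift $\mathcal L(\varphi\circ g_t)(Z)$. This drift and the squared stochastic integrands are bounded by the integrable quantity $C(1+\|M_t\|_F^2)(1+|Z|^2)$. Given $g_t$, the drift has mean zero by (1). Hence $\mathbb E\varphi(g_tZ)$ is constant. □

**Theorem 4.2.** *Let $\pi Z$ be a core. For every model, every $\lambda\ge0$ and every $\theta$, the barrier from $\theta$ to $\{U\text{ vanishes on }\ker\pi\}$ is zero.*

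*Proof.* Fix $\omega$, write $\gamma=(b,U)$, and let $g_t$ be the first flow of the peeling. Lemma 4.1 and $g_{t+s}=g_tg'_s$ show that $F(\gamma g_t)$ is a martingale. Taking $R=|\cdot|^2$ shows the same for $\|\gamma g_t\|^2$, which is therefore almost surely bounded.

The bias $b+Um_t$ is a martingale, so $\|UM_t\|_F^2=\|\gamma g_t\|^2-|b+Um_t|^2$ is a supermartingale. Thus $J(\gamma g_t)$ is a nonnegative continuous supermartingale. For $\epsilon>0$, the maximal inequality gives
$$P\Big(\sup_tJ(\gamma g_t)\ge J(\gamma)+\epsilon\Big)\le\frac{J(\gamma)}{J(\gamma)+\epsilon}<1 .$$

Let $\Pi$ project onto $N$. Along some sequence of times, $M_t\Pi\to0$ almost surely. Choose a bounded sample path with this property on which $J<J(\gamma)+\epsilon$. Follow it to a late time in the sequence, then move linearly from $UM_t$ to $UM_t(I-\Pi)$. By uniform continuity on bounded sets, this segment costs at most another $\epsilon$.

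The model now depends on $Z$ only through its projection onto $N^\perp$. Repeating for each round gives a total rise of at most $2k\epsilon$. □

**The Whole Core Can Be Trapped** For a block $W$, let $\Gamma(W)$ be the compact group of orthogonal maps preserving its law.

**Lemma 4.3.** *Take any generator of $Z$, let $\pi$ project onto $N^\perp$, and put $W=\pi Z$.*

*(a) Every $c_i$ lies in $N$, and almost surely $\pi g_t=T_t\pi$ with $T_t\in\Gamma(W)$ for all $t$.*

*(b) There is a random affine map $G$, independent of $W$, with $GW\overset d=Z$ and $\pi G=\mathrm{id}$.*

*Proof.* See Appendix A. □

From now on $W$ is a core with $r\ge1$, $\Gamma=\Gamma(W)$, and $\mathfrak g$ is the Lie algebra of $\Gamma$. For an affine map $T$ of $\mathbb R^r$, let $\Delta(T)=\operatorname{dist}(T,\Gamma)$.

**Lemma 4.4.** *There are $\varphi\in C_c^\infty(\mathbb R^r)$ and $\rho>0$ such that $\Phi(T)=\mathbb E\varphi(TW)$ satisfies*
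$$\Phi(T)\ge\Phi(\mathrm{id})+\Delta(T)^2\qquad\text{whenever }\Delta(T)\le\rho .$$

*Proof.* Every generator of $W$ has $N=\{0\}$, so its flow stays in $\Gamma$ by Lemma 4.3(a). Itô's formula, applied to local defining functions of this manifold, gives $v_i\in\mathfrak g$ for $i\ge1$.

Let $\mathfrak p$ be the orthogonal complement of $\mathfrak g$ among affine maps. The first two derivatives of $\Phi$ at the identity are
$$\Lambda_\varphi(v)=\mathbb E\langle v,\nabla\varphi\rangle(W),\qquad H_\varphi(v)=\mathbb E\langle v,\nabla^2\varphi\,v\rangle(W).$$
Suppose the linear space $\{H_\varphi|_{\mathfrak p}:\Lambda_\varphi=0\}$ contains no positive definite form. By separation, it is annihilated by a nonzero positive semidefinite tensor $\sum v_i\otimes v_i$ with $v_i\in\mathfrak p$.

The functional $\varphi\mapsto\frac12\sum H_\varphi(v_i)$ then vanishes on the kernel of the finite-rank map $\varphi\mapsto\Lambda_\varphi$. It therefore equals $-\Lambda_\varphi(v_0)$ for some affine $v_0$. This is (1), so $v_i\in\mathfrak g\cap\mathfrak p=\{0\}$ for all $i\ge1$, a contradiction.

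After scaling, some $\varphi$ thus has $\Phi(\mathrm{id}+v)\ge\Phi(\mathrm{id})+\|v\|^2$ for small $v\in\mathfrak p$. If $O\in\Gamma$ is nearest to $T$, then $TO^{-1}=\mathrm{id}+v$ with $v\in\mathfrak p$ and $\|v\|=\Delta(T)$. Finally, $\Phi(T)=\Phi(TO^{-1})$. □

This traps a model that sees only $W$. We must also rule out escapes that use the peeled directions.

**Theorem 4.5.** *Let the core have dimension $r\ge1$, and assume one of the following:*

*(H1) $Z$ has finite moments of every order.*

*(H2) $\Gamma$ is finite, or $k-r\le1$.*

*Then, for some model and data with $\lambda=0$, the unique minimizer of the unshuffled risk has a positive barrier to $\{\operatorname{rank}U<r\}$.*

*Proof.* Composing independent maps from Lemma 4.3(b), one per round, gives $G$ with $GW\overset d=Z$ and $\pi G=\mathrm{id}$. Take $\varphi$ from Lemma 4.4. For affine $\gamma:\mathbb R^k\to\mathbb R^r$, put
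$$F_\varphi(\gamma)=\mathbb E\varphi(\gamma Z)=\mathbb E\,\Phi(\gamma G).$$
Note that $\mathbb E\|\gamma G\|^2=\|\gamma\|^2$ and $\|\gamma G\|^2\le\|\gamma\|^2(1+\|G\|^2)$.

We will find a compact real algebraic set $\mathcal K\ni\pi$ of rank-$r$ maps and a bounded open $\mathcal O\supset\mathcal K$ such that
$$F_\varphi=F_\varphi(\pi)\text{ on }\mathcal K,\qquad F_\varphi>F_\varphi(\pi)\text{ on }\overline{\mathcal O}\setminus\mathcal K. \tag{3}$$
We use two standard facts. A compact group of real matrices is a real algebraic set [13]. By Łojasiewicz's inequality [12], a polynomial $Q\ge0$ with compact zero set $\mathcal K$ satisfies $Q\ge c\operatorname{dist}(\cdot,\mathcal K)^s$ near $\mathcal K$, for some $c,s>0$.

*Case (H1).* Let $P\ge0$ be a polynomial on affine maps with zero set $\Gamma$. Taylor expansion at a nearest point of $\Gamma$ gives $P\le C(\Delta^2+\Delta^p)$ for each $p\ge\deg P$. Since $\Phi$ is bounded, Lemma 4.4 gives $\Phi-\Phi(\mathrm{id})\ge\Delta^2-C\Delta^p$ everywhere. Hence
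$$\Phi-\Phi(\mathrm{id})\ge c_pP-C_p\Delta^p,\qquad c_p>0. \tag{4}$$

Conditional Jensen gives $\mathbb E\|G\|^p\le\mathbb E|Z|^p<\infty$. So $Q(\gamma)=\mathbb E\,P(\gamma G)$ is a polynomial, with zero set
$$\mathcal K=\{\gamma:\gamma G\in\Gamma\text{ almost surely}\}.$$
This set contains $\pi$. Its members have rank $r$, squared norm $r$, and $F_\varphi=\Phi(\mathrm{id})$.

If $t=\operatorname{dist}(\gamma,\mathcal K)$, then $\Delta(\gamma G)\le t(1+\|G\|^2)^{1/2}$. Taking $p>s$ in (4) and averaging yields
$$F_\varphi(\gamma)-F_\varphi(\pi)\ge c't^s-C't^p>0$$
for small $t>0$. This proves (3).

*Case (H2).* Let $\mathcal K=\Gamma\pi$, a compact manifold on which $F_\varphi$ is constant. At $O\in\Gamma$, the gradient of $\Phi$ vanishes and its Hessian is positive semidefinite with kernel $\mathfrak gO$. The function $F_\varphi$ is $C^2$. Its gradient at $O\pi$ therefore vanishes, and its Hessian there is positive semidefinite. A direction $\eta$ is null exactly when $\eta G\in\mathfrak gO$ almost surely.

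Write $Z=(W,W')$, $Gw=(w,G'w)$ and $\eta(w,w')=\eta_1(w)+Vw'$. Since $W'$ is centered and uncorrelated with $W$, we have $\mathbb EG'=0$. A null direction thus has $\eta_1\in\mathfrak gO$ and $VG'\in\mathfrak gO$ almost surely.

If $\Gamma$ is finite, then $\mathfrak g=\{0\}$ and $VG'=0$. If $k-r\le1$, then $VG'$ has rank at most one, while elements of $\mathfrak gO$ are linear maps of even rank. Again $VG'=0$. Hence $VW'=0$ and $V=0$. The Hessian is positive definite normal to $\mathcal K$, which proves (3).

*The model.* Shrink $\mathcal O$ so that its closure contains only rank-$r$ maps. Take $X=Z$, no parameter $\omega$, a constant $C>\sup|\varphi|$, and
$$\ell(u;x)=(\varphi(u)+C)\,\frac{|u-\pi x|^2}{|u|^2+r}.$$
The unshuffled risk vanishes only at $\gamma=\pi$. The shuffled risk is $F_\varphi+C$. Any path to lower rank crosses the compact set $\partial\mathcal O$, so (3) gives a positive barrier. □

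**Corollary 4.6.** *Suppose $Z$ has all moments finite, or $k\le3$. Then $\ker\pi$ does not depend on the choices made in peeling. The barrier to $\{\operatorname{rank}U\le j\}$ is zero for all models and starting points if and only if $j\ge r$. In particular, the block is barrier-free, meaning that this holds for $j=0$, exactly when $r=0$.*

*Proof.* See Appendix B. □

*Remark* 4.7 (*Networks and Certificates*). *The loss above is built for the purpose. Theorem 4.8 moves the trap to a ReLU network with squared loss. Theorem 4.9 treats a different demand on the law: that a local optimality check should prove that the block has been forgotten.*

**Theorem 4.8.** *Under the assumptions of Theorem 4.5, consider*
$$f_\theta(x,z)=H\big((Ax+Uz+b)_+\big),\qquad x,b\in\mathbb R^r,$$
*where $H$ is any bias-free ReLU architecture able to compute the minimum of $r$ nonnegative numbers. Let $A,U,b$ and all weights of $H$ be trainable. For some bounded $(X,Y)$, the shuffled squared risk has a point with a positive barrier to $\{\operatorname{rank}U<r\}$.*

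*Proof.* See Appendix C. □

**Theorem 4.9.** *Consider models in which $R(\omega,\cdot)$ is $C^2$ with bounded Hessian, and differentiate $J$ in $(b,U)$.*

*(a) Suppose a generator, scaled so that $\|B_0\|_{\rm op}=1$, has $\sum c_ic_i^\top\succeq\kappa I$ with $\kappa>0$. If $\|\nabla J\|\le\epsilon_1$ and $\nabla^2J\succeq-\epsilon_2I$ with $0\le\epsilon_2<\kappa\lambda$, then*
$$\|U\|_F\le\frac{\epsilon_1}{\kappa\lambda-\epsilon_2}.$$

*(b) If no such generator exists, then for every $\epsilon>0$ some model with $\lambda=1$ has a point with $\|\nabla J\|<\epsilon$, $\nabla^2J\succ-\epsilon I$ and $\|U\|_F\ge1$.*

*Proof.* See Appendix D. □

The Gaussian generator $v_0=-z$, $v_i=\sqrt2e_i$ has $\kappa=2$ and recovers the bound of [4].

## 5 Results for Specific Feature Blocks

### 5.1 Elliptical and Categorical Blocks

**Proposition 5.1.** *If the law of $Z$ is orthogonally invariant, then $r=0$ when $Z$ is Gaussian or multivariate Student, and $r=k$ otherwise.*

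*Proof.* See Appendix E. □

Since (H2) covers $r=k$, this settles all elliptical laws with finite variance.

By Lemma 4.1, every flow maps the support of $Z$ into itself. If the support is finite, continuity forces $g_t=\mathrm{id}$. A categorical block is therefore its own core.

### 5.2 One Permutation Versus Separate Permutations

Shuffling columns separately replaces the block's law by the product of its marginals. This creates a barrier whenever some column $Z_1$ is non-Gaussian and has all moments finite.

To see this, take a generator of $Z_1$ with $N\ne\{0\}$. Conditional Jensen gives $\mathbb E M_t^p\le\mathbb E|Z_1|^p$ for all $t$ and all $p\ge2$. A geometric Brownian motion obeys these bounds only if its volatility is zero. Then $m_t$ is Gaussian and $M_t\to0$, which makes $Z_1$ Gaussian. So $Z_1$ is its own core. With $\varphi$ from Lemma 4.4, the function $\mathbb E\varphi(b+\sum_ju_jZ_j)$ has zero gradient at $(0,e_1)$ under the product law. Its Hessian is block diagonal, and the added diagonal entries equal $\mathbb E\varphi''(Z_1)>0$. This is a strict local minimum.

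Below, $\xi,\xi'$ are independent standard Gaussians. The first three blocks are barrier-free under one permutation and, by this argument, not under separate ones. The fourth behaves in the opposite way.

***A feature and its square***: Let $Z=(\xi,(\xi^2-1)/\sqrt2)$. The Ornstein–Uhlenbeck process for $\xi$ gives the generator $v_0=(-z_1,-2z_2)$, $v_1=(\sqrt2,2z_1)$. Lemma 4.3(a) gives $e_1\in N$, and $M_te_2=e^{-2t}e_2$. Thus $r=0$.

***An interaction needing two rounds***: Let $Z=(\xi,\xi\xi')$. The generator $v_0=(0,-z_2)$, $v_1=(0,\sqrt2z_1)$ peels the second coordinate and leaves a Gaussian, so $r=0$.

One round cannot suffice. For any generator, apply (1) to $\epsilon e^{-|z|^2/(2\epsilon^2)}$, substitute $\xi=\epsilon s$, and let $\epsilon\to0$. With $e$ the unit vector along $(1,\xi')$, dominated convergence gives
$$\sum\mathbb E\big[(1+\xi'^2)^{-1/2}(\langle c_i,e\rangle^2-|c_i|^2)\big]=0 .$$
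So all $c_i$ vanish. Then $m_t=0$ and $\mathbb E\|M_t\|_F^2=2$, whence $N\neq\mathbb R^2$. This block also falls under Theorem 4.9(b): it has no barriers, yet admits no such certificate.

***A bounded pair***: Let $Z$ be the whitening of $\zeta=\int_0^\infty e^{-t+i\beta_t}dt\in\mathbb C$, where $\beta$ is a Brownian motion. Then $|\zeta|\le1$. Splitting the integral at time $t$ shows that its law is preserved by the flow with $v_0=1-\frac32z$ and $v_1=iz$. Differentiating at $t=0$ gives (1). Polynomial test functions give $\mathbb E\zeta=\mathbb E|\zeta|^2=\frac23$ and $\mathbb E\zeta^2=\frac13$, so the covariance $\operatorname{diag}(\frac1{18},\frac16)$ is nonsingular. Since $M_t=e^{-t+i\beta_t}$, we have $r=0$.

***Two trapped Gaussian columns***: Let $Z=(\xi,s\xi)$ with an independent uniform sign $s$. The support is a pair of crossing lines. Any flow must fix the origin and multiply each line by a random factor $a>0$ with $a\xi\overset d=\xi$. Then $\mathbb Ea=\mathbb Ea^2=1$, so $a=1$ and $r=2$. Separate permutations give a standard Gaussian pair, with $r=0$.

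## 6 Limitations and Conclusion

These results concern the population landscape. A zero barrier supplies a path, and does not show that a particular optimizer finds it. The traps are worst-case constructions, and the network in Theorem 4.8 has a narrow first layer. The converse remains open when (H1) and (H2) both fail. That requires at least four features, an infinite higher moment, and a core with continuous symmetry. In all other cases, the core is exactly the part of a shuffled block that a loss barrier can protect from fine-tuning.

## A Proof of Lemma 4.3

Lemma 4.1 gives $\mathbb E|m_t|^2+\mathbb E\|M_t\|_F^2=k$. Hence $\sum\int_0^\infty\mathbb E|M_tc_i|^2dt\le k$. Each integrand has a bounded derivative by Itô's formula, so it tends to zero. Thus $c_i\in N$.

*An invariant quadratic form.* The matrices $K_t=\mathbb E M_t^\top M_t$ are bounded and satisfy $K_{t+s}=\mathbb E M_s^\top K_tM_s$. A subsequential limit $K\succeq0$ of their time averages therefore satisfies
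$$K=\mathbb E M_s^\top KM_s\qquad\text{for all }s. \tag{5}$$
Clearly $N\subset\ker K$, and (5) shows that $M_s$ almost surely preserves $\ker K$. By the definition of $K$, some $t_0>0$ has $\mathbb E|M_{t_0}c|^2\le|c|^2/2$ for all $c\in\ker K$. Independence of increments gives $\mathbb E|M_{s+nt_0}c|^2\le k2^{-n}|c|^2$ there. So $\ker K=N$.

It follows that $m_t\in N$ and $\pi g_t=T_t\pi$, where $T_t$ is linear and invertible and $T_tW\overset d=W$. Fix $t$ and write $T=T_t$. The form $q(w)=w^\top Kw$ is positive definite on $N^\perp$, and (5) gives $\mathbb E[q(TW)\mid W]=q(W)$. Also $\mathbb E\sqrt{q(TW)}=\mathbb E\sqrt{q(W)}$. Equality in Jensen's inequality forces $q(TW)=q(W)$ almost surely.

*Orthogonality.* Let $S$ be the support of $W$. By Fubini and continuity, almost every $T$ satisfies $TS\subset S$ and $q\circ T=q$ on $S$. Let $\mathcal I$ be the space of quadratic forms vanishing on $S$. Composition with $T$ maps $\mathcal I$ injectively into itself, hence onto itself. Since $q\circ T-q\in\mathcal I$, we get $q\circ T^n=q$ on $S$ for every $n\in\mathbb Z$.

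The set $S$ spans $N^\perp$, so the powers $T^n$, $n\in\mathbb Z$, are bounded and $|\det T|=1$. By the AM–GM inequality, $\|T\|_F^2\ge\dim N^\perp$, with equality only for orthogonal $T$. But $\mathbb E\|T\|_F^2=\mathbb E|W|^2=\dim N^\perp$. So $T$ is almost surely orthogonal.

*Symmetry.* Let $p\in L^2$ be the density of $W$ plus an independent standard Gaussian. Then $\mathbb E[p\circ T^{-1}]=p$ and $\|p\circ T^{-1}\|_2=\|p\|_2$. Expanding the square gives $\mathbb E\|p\circ T^{-1}-p\|_2^2=0$. Gaussian convolution is injective, so $T\in\Gamma(W)$ almost surely. Continuity in $t$ completes (a).

For (b), the laws of $g_t$ are tight. Any weak limit as $t\to\infty$ has linear part vanishing on $N$, so it has the form $G_0\pi$. Taken independent of $W$, it satisfies $G_0W\overset d=Z$ and $O:=\pi G_0\in\Gamma(W)$. Set $G=G_0O^{-1}$. Then $\pi G=\mathrm{id}$. Given $G_0$, the vector $O^{-1}W$ has the law of $W$, so $GW\overset d=Z$. □

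## B Proof of Corollary 4.6

If $k\le3$ and $r\ge1$, then either $r=1$ and $\Gamma\subset\{\pm1\}$, or $k-r\le1$. So (H2) holds. The barrier statement now follows from Theorems 4.2 and 4.5.

For uniqueness, it suffices by symmetry to show that $\pi$ vanishes on every direction removed by any other peeling. This is trivial if $r=0$. Otherwise take $\mathcal K$ and $\mathcal O$ from (3), and let $g_t$ and $N$ belong to the other peeling's first round.

For $\gamma\in\mathcal K$, stop the martingale $F_\varphi(\gamma g_t)$ when $\gamma g_t$ leaves $\mathcal O$. It never falls below its initial value, so it is constant. By (3), $\gamma g_t$ stays in $\mathcal K$. Using a countable dense subset, we get $\mathcal Kg_t\subset\mathcal K$ almost surely.

The descending chain of algebraic sets $\mathcal Kg_t^n$ stabilizes, and $g_t$ is invertible. Hence $\mathcal Kg_t=\mathcal K$. Every $(b,U)\in\mathcal K$ thus equals $\gamma'g_t$ with $\|\gamma'\|^2=r$, which gives $|Uc|^2\le r\,\mathbb E|M_tc|^2$. Letting $t\to\infty$ shows that $U$ vanishes on $N$.

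All members of $\mathcal K$ therefore factor through the projection onto $N^\perp$. Repeat the argument among affine maps on $N^\perp$ for the next round, and so on. Since $\pi\in\mathcal K$, the claim follows. □

## C Proof of Theorem 4.8

Take $\varphi$ and $\mathcal O$ from (3), with $\overline{\mathcal O}$ consisting of rank-$r$ maps. Put $q(x)=H((Ax)_+)$, which is positively homogeneous of degree one. When $A$ is invertible,
$$f_\theta(x,z)=q(x+\gamma z),\qquad \gamma z=A^{-1}(b+Uz).$$
Start at $A=I$, $\gamma=\pi$ and $q=h$, where $h(x)=\min_j(x_j)_+$. We mix two data distributions. The first confines $\gamma$, and the second confines $q$.

Let $X'$ be uniform on the unit ball, and set $\|q\|_*^2=\mathbb E[q(X')^2;\,|X'|\le\frac12]$. By homogeneity, this norm controls the $L^2$ norm on any ball. The function $(\partial_1+\dots+\partial_r)h$ is the indicator of the positive orthant. Hence $Dh=\delta_0$ for $D=\partial_1\cdots\partial_r(\partial_1+\dots+\partial_r)$.

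*Invertibility.* If $Ae=0$ for a unit vector $e$, then $q$ is invariant under translation along $e$. The $L^2$ norm of $h(\cdot+e/4)-h$ on $\{|x|<\frac14\}$ is then at most $C\|q-h\|_*$. This $L^2$ norm is continuous in $e$, and applying $D$ shows that it is never zero. So $A$ is invertible whenever $\|q-h\|_*$ is small enough.

*First distribution.* Let $X$ be uniform on a ball of volume $V$ containing $-\operatorname{supp}\varphi$, and let $Y=-tV(D\varphi)(-X)$. Then $\mathbb E[Yh(X+u)]=-t(D\varphi*h)(u)=-t\varphi(u)$. Its shuffled risk $L(q,\gamma)$ satisfies
$$L(h,\gamma)=\mathbb E\,h(X+\gamma Z)^2+2tF_\varphi(\gamma)+\mathbb EY^2 .$$
Fix $t$ so large that $L(h,\gamma)\ge L(h,\pi)+4$ on $\partial\mathcal O$. Choose $\tau$ with $P(|Z|\le\tau)\ge\frac12$ such that discarding the event $|Z|>\tau$ lowers $L(h,\gamma)$ by at most $1$ on $\overline{\mathcal O}$.

On the retained event, replacing $h$ by $q$ changes the prediction by at most $C\|q-h\|_*$ in $L^2$. The discarded loss is nonnegative. So there is $\eta>0$ such that $\|q-h\|_*\le\eta$ implies both that $A$ is invertible and that
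$$L(q,\gamma)\ge L(h,\pi)+2\qquad\text{for }\gamma\in\partial\mathcal O .$$

*Second distribution.* Let $X=sX'$ and $Y=h(X)$, with shuffled risk $L'$. Since $h$ is 1-Lipschitz, $L'(h,\pi)\le r$.

Suppose $\|q-h\|_*=\eta$ and $\gamma\in\overline{\mathcal O}$. For $s$ large and $|z|\le\tau$, the vector $u=\gamma z/s$ has $|u|\le\min(\frac12,\frac\eta2)$. The unit ball centered at $u$ contains $\{|x|\le\frac12\}$, so
$$\|q(X'+u)-h(X')\|_{L^2}\ge\|q-h\|_*-|u|\ge\eta/2 .$$
By homogeneity, $L'(q,\gamma)\ge s^2\eta^2/8$.

*The mixture.* Mix the two distributions in the ratio $1:1/s$. The risk is proportional to $L+L'/s$. For large $s$, this quantity is at most $L(h,\pi)+1$ at the start. It is at least $L(h,\pi)+2$ where a path first leaves the region $\{\|q-h\|_*<\eta,\ \gamma\in\mathcal O\}$. Inside that region $U$ has rank $r$, so the barrier is positive. □

## D Proof of Theorem 4.9

Apply (1) to $z\mapsto R(\omega,b+Uz)$, and apply (2) to the penalty. Every generator then satisfies
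$$DJ[Uv_0]+\tfrac12\sum D^2J[Uv_i,Uv_i]=-\lambda\sum|Uc_i|^2. \tag{6}$$

(a) We have $\|Uv_0\|\le\|U\|_F$, and (2) gives $\sum\|Uv_i\|^2=-2\langle U,UB_0\rangle\le2\|U\|_F^2$. So (6) yields $\kappa\lambda\|U\|_F^2\le\epsilon_1\|U\|_F+\epsilon_2\|U\|_F^2$.

(b) Sums of operators satisfying (1) again satisfy (1). Hence the vectors $c_i$ of all generators together span a proper subspace. Let $\Pi$ project onto it. Choose $0<\delta<\epsilon/(2\sqrt k)$, and set $b=0$ and $U=I-\Pi+\delta\Pi$. Then $\|U\|_F\ge1$.

Consider $R=\varphi\circ U^{-1}+\text{const}\ge0$ with $\varphi\in C_c^\infty$. As $\varphi$ varies, the pairs $(\nabla J,\nabla^2J)$ at this point form an affine space. Suppose it misses the open convex set $\{\|g\|<\epsilon,\ H\succ-\epsilon I\}$.

Separation gives a nonzero functional $\langle g,\eta_0\rangle+\langle H,S\rangle$ that is constant on the affine space, with that constant at most its infimum on the convex set. Necessarily $S\succeq0$, and the infimum equals $-\epsilon(\|\eta_0\|+\operatorname{tr}S)$.

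Write $\eta_0=Uv_0$ and $S=\frac12\sum Uv_i\otimes Uv_i$. Constancy in $\varphi$ says that $(v_i)$ is a generator. Thus $\Pi c_i=c_i$, and (6) gives
$$\delta^2\sum|c_i|^2\ge\epsilon(\|\eta_0\|+\operatorname{tr}S).$$
Taking the trace of (2) against $\Pi$ gives
$$\sum|c_i|^2\le-2\operatorname{tr}(\Pi B_0)\le2\sqrt k\,\|\Pi B_0\|_F\le2\sqrt k\,\|\eta_0\|/\delta .$$
Together these give $2\sqrt k\,\delta\|\eta_0\|\ge\epsilon(\|\eta_0\|+\operatorname{tr}S)$. This contradicts the choice of $\delta$, because $(\eta_0,S)\ne0$. □

## E Proof of Proposition 5.1

The standardized Student density $p\propto(\nu-2+|z|^2)^{-(\nu+k)/2}$, $\nu>2$, satisfies $\operatorname{div}(ap)=-zp$ with
$$a(z)=\frac{(\nu-2)I+zz^\top}{\nu-1}.$$
This gives a generator with $v_0=-z$ and $\frac12\sum v_iv_i^\top=a$. Its $c_i$ span $\mathbb R^k$, as in the Gaussian case. Lemma 4.3(a) gives $r=0$.

Conversely, take a generator with $N\ne\{0\}$, and put $S=|Z|^2$. Apply (1) to $\psi(|z|^2)$ with $\psi\in C_c^\infty(\mathbb R)$, average over spheres, and use the trace of (2). This gives
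$$\mathbb E\big[2S(\sigma+\alpha S)\psi''(S)+\sigma(k-S)\psi'(S)\big]=0,$$
where $\sigma=\sum|c_i|^2/k$ and $\alpha$ is the average of $\sum\langle B_ie,e\rangle^2$ over unit vectors $e$. Let $\mu$ be the law of $S$. Since $\mu$ vanishes on the negative axis, integrating once gives the distributional equation
$$\big(2s(\sigma+\alpha s)\mu\big)'=\sigma(k-s)\mu. \tag{7}$$

If $\sigma=0$, then (7) forces $\alpha=0$. So $c_i=0$ and $B_i$ is skew for $i\ge1$. By (2), $B_0+B_0^\top+\sum B_i^\top B_i=0$, and hence $\mathbb EM_t^\top M_t=I$. This contradicts $N\ne\{0\}$.

We may therefore scale to $\sigma=1$. On $(0,\infty)$, equation (7) gives a density proportional to $s^{k/2-1}e^{-s/2}$ if $\alpha=0$, and otherwise to
$$s^{k/2-1}(1+\alpha s)^{-1-k/2-1/(2\alpha)}.$$
The function differentiated in (7) has no jump at zero, so $\mu$ has no atom there. These are the radial laws of the Gaussian and of the Student distribution with $\nu=2+1/\alpha$. Every other orthogonally invariant law admits no peeling step, so $r=k$. □
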